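# Hall Conductance, String-Bond States, and the Nonlocality of Chiral Wave Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** String-Bond States, Entangled Plaquette States and Restricted Boltzmann Machines write a wave function as a product of factors, each depending on a subset of the sites. In numerical work they describe chiral topological states well only when these subsets are highly nonlocal. We prove that this nonlocality is forced by the Hall conductance. For any translation-invariant gapped ground state of a local, charge-conserving Hamiltonian in two dimensions, interacting or not, we derive a sum rule that expresses the Hall conductance through the part of the phase of the wave function that couples distant regions. The rule holds separately at every large length scale, and it has the form of a torque balance in an elastic sheet made of the connections of the network. It implies that String-Bond States with straight strings cannot reproduce the local observables of any such state with nonzero Hall conductance, even at infinite bond dimension and even after multiplication by an arbitrary real wave function. When the bulk ground state is unique, their energy density saturates strictly above the exact value. The sum rule also shows that these Hall states have long-range measurement-induced entanglement. In the other direction, we show that three space-filling strings of quasi-polynomial bond dimension approximate the lattice Laughlin state.

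## I. INTRODUCTION

A variational wave function is useful only if its structure fits the phase of matter under study. For Projected Entangled Pair States (PEPS) a poor fit can be compensated, since the energy density converges to the exact value as the bond dimension grows. The situation is different for the Ansätze designed for Monte Carlo sampling, such as String-Bond States (SBS) [1], Entangled Plaquette States (EPS) [2,3] and Restricted Boltzmann Machines (RBM) [4]. Each of them comes with a geometry, which specifies the spins that each factor sees and is chosen before any parameter is optimized.

Glasser, Pancotti, August, Rodriguez and Cirac [5] placed these classes in a common framework and tested them on chiral topological order. They found that a fully connected RBM represents the lattice Laughlin state exactly and approximates a chiral spin liquid well (see also Refs. [6,7]). With horizontal, vertical and diagonal strings, however, the energy of an SBS stopped improving as the bond dimension increased. They attributed the difference to the nonlocal geometry of the RBM, and raised the question of whether the obstruction known for chiral PEPS extends to these classes.

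The known obstructions concern exact representations or special Hamiltonians. They cover Gaussian PEPS [8,9], commuting projectors [10], states with a strict area law [11] and frustration-free free fermions [12]. Closest to our subject, Shen and Wang [13] observed that a cross ratio of four amplitudes of an SBS equals one whenever two spin exchanges share no string. They showed that the Laughlin wave function violates this identity, and derived a fidelity bound, independent of the bond dimension, which they evaluated on a $4\times4$ cluster. Such a bound requires the amplitudes of a given target. It leaves open whether wider strings, or another state in the same phase, could escape it.

In this work we show that the obstruction belongs to the whole phase. Our main result is a sum rule, valid for any wave function that is locally close to a gapped ground state. It gives the Hall conductance as a weighted sum of correlators between distant regions, each of which vanishes unless some factor of the wave function touches both regions. Nothing is assumed about the anyon content, so integer, fractional and non-Abelian Hall states are treated together. We deduce a no-go theorem for straight strings which, to our knowledge, is the first to hold for all these states at arbitrary bond dimension. It also constrains the variational energy. We further deduce that measurements entangle distant regions of any such state. Behavior of this kind was observed numerically for Chern insulators [14], and conditional correlations are known to affect the performance of neural networks [15].

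The proof builds on two earlier ideas. One is the comparison of a chiral state with its complex conjugate, familiar from the study of intrinsic sign problems [16,17]. For short-range factors the two states are related by a finite-depth circuit. For strings that cross the system they need not be, and a different argument is required. The other is the use of quasi-adiabatic operators to compute the Hall conductance locally [18–20]. A different formula based on a single wave function, involving the modular Hamiltonian, was proposed in Ref. [21].

Section II fixes the setting and Section III derives the sum rule. Section IV gives its consequences, together with a construction showing that the straightness of the strings matters. The longer estimates are in the Appendices.

## II. VARIATIONAL WAVE FUNCTIONS AND GAPPED HALL STATES

### A. String-Bond States of arbitrary bond dimension

Each site $x\in\mathbb Z^2$ carries a finite-dimensional spin or finitely many fermionic modes. We work in a configuration basis $|\mathbf s\rangle$ in which the local charges $Q_x$ are diagonal. For a spin system $Q_x$ is typically $S^z_x$. For fermions we use the occupation basis, and all observables are even.

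On an $L\times L$ square $\Lambda$ we consider normalized wave functions

$$
\psi(\mathbf s)=\psi_0(\mathbf s)\prod_{S\in\mathcal S}F_S(\mathbf s_S).\tag{1}
$$

Here $\mathcal S$ is a family of subsets of $\Lambda$, each $F_S$ is an arbitrary complex function of the sites in $S$, and $\psi_0$ is an arbitrary *real* function of all sites. Zeros are allowed. In an SBS, $F_S$ is a Matrix Product State along $S$, so Eq. (1) includes every bond dimension. In an RBM, $S$ is the set of spins coupled to one hidden unit. The prefactor $\psi_0$ may contain a projection onto fixed charge, a real Jastrow factor or determinant, or any real neural network. Every wave function has the form (1) with $\mathcal S=\{\Lambda\}$.

For integers $k,w\ge1$, we call $\mathcal S$ **$(k,w)$-straight** if every $S$ is either a *plaquette*, of diameter at most $w$, or a *strip*, lying within distance $w$ of a straight line, and if one of the following holds:

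(i) the lines have at most $k$ different directions;

(ii) the directions are arbitrary, but each site belongs to at most $k$ strips.

The local SBS of Ref. [5] belong to case (i) with $k=4$. Case (i) also contains EPS, short-range RBM, and the backflow SBS of Ref. [13] with a bounded receptive field.

### B. Gapped ground states and their Hall conductance

Let $H=\sum_xh_x$ be translation invariant and of finite range, with each $h_x$ conserving the total charge. An enlarged unit cell may be treated as one site. Let $\omega$ be a translation-invariant gapped ground state of the infinite system, in the sense of Ref. [20]. This means that $\omega$ is pure and that, in its GNS representation with vector $\Omega$, the Hamiltonian is nonnegative, has kernel $\mathbb C\Omega$, and has no spectrum in $(0,\gamma)$ for some $\gamma>0$. This definition allows gapless edges and a topological degeneracy on the torus.

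Throughout, $n\geq1$ is an arbitrary fixed integer. The letters $C$ and $c$ denote positive constants that depend only on $H$, $\omega$ and $n$.

Charge conservation provides local, self-adjoint, charge-conserving currents $I_i(x)$, which are translates of $I_i(0)$ and satisfy

$$
\mathrm i[H,Q_x]=\sum_{i=1,2}\big(I_i(x-\mathbf e_i)-I_i(x)\big).
$$

With $H^{-1}$ set to zero on $\Omega$, define

$$
\Gamma_{ij}(x)=\langle H^{-1}I_i(0)\Omega,\,H^{-1}I_j(x)\Omega\rangle,\qquad
\sigma=2\,\mathrm{Im}\sum_x\Gamma_{12}(x).\tag{2}
$$

This is the Kubo formula [22]. Up to the choice of orientation, $2\pi\sigma$ is the Hall conductance in units of $e^2/h$. We also set $\kappa=\sum_x\|\Gamma(x)\|$.

For a finitely supported real function $f$, write $q(f)=\sum_xf(x)\,(Q_x-\omega(Q_x))$ and $(\nabla f)_i(x)=f(x+\mathbf e_i)-f(x)$. The gap allows charge fluctuations to be expressed through a local polarization.

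**Lemma 1.** *There are self-adjoint operators $p_i(x)$, translates of $p_i(0)$, with $p_i(x)\Omega=-\mathrm iH^{-1}I_i(x)\Omega$ and the following properties. Write $P(v)=\sum_{x,i}v_i(x)p_i(x)$ for a finitely supported real vector field $v$.*

*(a) For every $r\ge1$, $p_i(x)$ is within $Cr^{-n}$ in norm of a self-adjoint, charge-conserving operator supported in $\{y:|y-x|_\infty\le r\}$. The function $\Gamma(x)$ decays faster than any power.*

*(b) $q(f)\Omega=P(\nabla f)\Omega$ and $\|P(v)\Omega\|^2\le\kappa\|v\|_2^2$.*

*(c) $\|P(v)^2\Omega\|\le C\|v\|_2^2$ and $\|q(f)^2\Omega\|\le C\|\nabla f\|_\infty\|\nabla f\|_1$.*

The construction is standard [18–20] and is given in Appendix A.

### C. The local error

We measure accuracy on windows $W_x=\{y:|y-x|_\infty\le2\ell\}$. If $W_x\subset\Lambda$, let $\delta_x$ be the supremum of $|\langle\psi,O\psi\rangle-\omega(O)|$ over operators $O$ on $W_x$ with $\|O\|\le1$. Otherwise let $\delta_x=2$. The local error is

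$$
\Delta_\ell(\psi)=\mathbb E_x\,\delta_x,\tag{3}
$$

where $\mathbb E_x$ is the average over $x\in\Lambda$. At fixed $\ell$ the boundary contributes only $O(1/L)$. A small local error is a much weaker requirement than a large global fidelity.

## III. RELATIONSHIP BETWEEN THE HALL CONDUCTANCE AND THE PHASE OF THE WAVE FUNCTION

### A. A correlator that detects shared strings

For $\psi$ of the form (1), let $U(\mathbf s)=\prod_S\overline{F_S}/F_S$, where a factor is set to one if $F_S=0$. This diagonal unitary satisfies $U\psi=\overline\psi$. For vectors $\xi,\xi'$ and self-adjoint operators $A,A'$, define

$$
\beta(\xi,\xi')=\sum_{\mathbf s}U(\mathbf s)\,\xi(\mathbf s)\,\xi'(\mathbf s),\qquad
J(A,A')=\mathrm{Im}\,\beta(A\psi,A'\psi).\tag{4}
$$

This quantity has a simple meaning in Monte Carlo sampling. If $\psi$ has no zeros, $\beta(A\psi,A'\psi)$ is the mean under $|\psi|^2$ of the product of the local estimators $A\psi/\psi$ and $A'\psi/\psi$, with neither one conjugated.

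**Lemma 2.**

*(a) $J$ is symmetric and real bilinear, and $|J(A,A')|\le\|A\psi\|\,\|A'\psi\|$.*

*(b) If $Y$ is diagonal and self-adjoint, then $J(A,Y)=\mathrm{Im}\langle Y\psi,A\psi\rangle$.*

*(c) If $A$ and $A'$ have disjoint supports and no $S\in\mathcal S$ meets both, then $J(A,A')=0$.*

*Proof.* Part (a) follows from $|U|=1$, and part (b) from $UY\psi=\overline{Y\psi}$. For (c), write

$$
\beta(A\psi,A'\psi)=\langle\overline A\,U\psi,UA'\psi\rangle=\langle\psi,(U^\dagger\overline AU)A'\psi\rangle .
$$

The complex conjugate $\overline A$ is self-adjoint and has the same support as $A$. This also holds for fermions, whose mode operators have real matrices. Hence $U^\dagger\overline AU$ acts only on the support of $A$ and on the sets $S$ that meet it. It therefore commutes with $A'$, and the expectation value is real. ∎

### B. The correlator as a stress field

We apply $J$ to the polarization, coarse grained at an integer resolution $b\geq1$. With $\mathsf t(a)=\max(0,1-|a|/b)$, put

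$$
f_0(x)=\mathsf t(x_1)\mathsf t(x_2),\qquad
v^1(x)=\frac{\mathbf 1[0\le x_1<b]\,\mathsf t(x_2)}{b}\,\mathbf e_1,
$$

and define $v^2$ by exchanging the two coordinates. Let $f_R$ and $v^j_R$ be the translates by $bR$, for $R\in\mathbb Z^2$. Then

$$
\nabla f_R=\sum_j\big(v^j_{R-\mathbf e_j}-v^j_R\big),\qquad
\sum_Rv_R^j=\frac{\mathbf e_j}{b},\qquad
\sum_xv^j(x)=b\,\mathbf e_j.\tag{5}
$$

The last two identities and Jensen's inequality give $\|\sum a_{R,j}v_R^j\|_2^2\le\sum a_{R,j}^2$ for real coefficients.

We need bounded, strictly local versions of these operators. Let $\mathcal B=\{x:|x|_\infty\le2b\}$. By Lemma 1(a), $P(v^i)$ is within $Cb^{-n}$ of a self-adjoint operator $P_i'$ supported in $\mathcal B$. Fix a cutoff $T\ge1$, let $c_T(a)=\max(-T,\min(T,a))$, and define

$$
A_i=c_T(P'_i),\qquad Y=c_T(q(f_0)).
$$

The operator $Y$ is diagonal. Lemma 1(c) and $\|P(v^i)\|\le Cb$ bound $\|(P_i')^2\Omega\|$ and $\|q(f_0)^2\Omega\|$ by a constant. Since $|a-c_T(a)|\le a^2/T$,

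$$
\|(A_i-P(v^i))\Omega\|+\|(Y-q(f_0))\Omega\|\le C(T^{-1}+b^{-n}).\tag{6}
$$

Let $A_i(x)$ and $Y(x)$ be the translates by $x$. Set $J_{ij}(x,y)=J(A_i(x),A_j(y))$ if both $x+\mathcal B$ and $y+\mathcal B$ lie in $\Lambda$, and $J_{ij}(x,y)=0$ otherwise.

It is convenient to interpolate these numbers. Let $\mu_{ij}$ be the probability density of $z-t\mathbf e_i+t'\mathbf e_j$, where $z\in[-\frac12,\frac12]^2$ and $t,t'\in[0,1]$ are independent and uniform. It vanishes for $|r|_\infty>3/2$, and it satisfies $\mu_{ij}(r)=\mu_{ji}(-r)$ and $\sum_R\mu_{ij}(r-R)=1$ almost everywhere. We define the **stress field** seen from $x$ by

$$
\tau^x_{ij}(r)=\sum_{R\in\mathbb Z^2}J_{ij}(x,x+bR)\,\mu_{ij}(r-R),\qquad r\in\mathbb R^2.\tag{7}
$$

The **connection set** $E_x\subset\mathbb R^2$ consists of those $r$ for which some $S\in\mathcal S$ meets $x+\mathcal B$ and contains a site $y$ with $|y-x-br|_\infty\le4b$. It is the part of the plane, in units of $b$, that the network connects to the neighborhood of $x$.

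Finally, fix an integer $m\ge20$ and a number $\lambda\ge1$, and put $\ell=mb$. A **test field** is a $\lambda$-Lipschitz map $u:\mathbb R^2\to\mathbb R^2$ that vanishes for $|r|\ge m$ and is linear, $u(r)=Mr$, on the *core* $|r|\le9$. We write $\tau:\nabla u=\sum_{ij}\tau_{ij}\partial_ju_i$. Norms of matrix fields are taken with the Frobenius norm.

**Lemma 3.** *Let $\varepsilon_x=T^{-1}+b^{-n}+T\delta_x^{1/2}+T^2\delta_x$. For every $x\in\Lambda$ and every test field $u$:*

*(a) $\big|\int\tau^x:\nabla u-\frac\sigma2(M_{21}-M_{12})\big|\le C\lambda m^3\varepsilon_x$.*

*(b) $\|\tau^x\|_{L^2(|r|\le m)}\le\sqrt2\,\kappa+Cm\,\varepsilon_x$.*

*(c) $\mathbb E_x\tau^x_{ij}(r)=\mathbb E_x\tau^x_{ji}(-r)$.*

*(d) Outside the core, $\tau^x$ vanishes off $E_x$.*

The proof is in Appendix B. In the language of elasticity, (a) says that the stress is in equilibrium away from the core, where a torque proportional to $\sigma$ is applied. By (b) its elastic energy is bounded, and by (d) it is carried only by the connections of the network.

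### C. The Hall conductance is a torque

Let $\nabla^sG=\frac12(\nabla G+\nabla G^{\mathsf T})$ denote the strain of a vector field $G$.

**Theorem 1 (sum rule).** *Let $\psi$ have the form (1), and write $\Delta=\Delta_\ell(\psi)$. Let $G$ be an odd test field equal to the rotation $(-r_2,r_1)$ on the core. For each $x\in\Lambda$, let $u^x$ be a test field that vanishes on the core. If $T^2\Delta\le1$, then*

$$
\Big|\sigma-\mathbb E_x\!\int\tau^x:(\nabla^sG-\nabla u^x)\Big|\le C\lambda m^3\big(T^{-1}+b^{-n}+T\Delta^{1/2}\big).\tag{8}
$$

*Consequently, for any value of $\Delta$,*

$$
|\sigma|\le\sqrt2\,\kappa\;\mathbb E_x\|\nabla^sG-\nabla u^x\|_{L^2(E_x)}+C\lambda m^3\big(\Delta^{1/4}+b^{-n}\big).\tag{9}
$$

*Proof.* Apply Lemma 3(a) to $G$, for which $M_{21}-M_{12}=2$, and to $u^x$, for which $M=0$. Subtract the results and average over $x$. By concavity and $T^2\Delta\le1$,

$$
\mathbb E_x\varepsilon_x\le T^{-1}+b^{-n}+2T\Delta^{1/2}.
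$$

Since $\nabla G$ is even, Lemma 3(c) allows us to replace it by $\nabla^sG$ under the average. This proves Eq. (8).

A rotation has no strain, so $\nabla^sG-\nabla u^x$ vanishes on the core. By Lemma 3(d) the integral in Eq. (8) may be restricted to $E_x$. We apply the Cauchy–Schwarz inequality and Lemma 3(b), using $\|\nabla^sG-\nabla u^x\|_{L^2}\le C\lambda m$ in the error term. Choosing $T=\Delta^{-1/4}$ gives Eq. (9) when $\Delta\le1$. For $\Delta>1$ it holds by enlarging $C$. ∎

The Kubo formula (2) is dominated by short distances. In Eq. (8) the short distances have dropped out, and $G$ may be chosen so that only separations comparable to $\ell$ contribute. The full Hall conductance is thus encoded in the wave function at each large scale.

## IV. APPLICATION TO TENSOR-NETWORK AND NEURAL-NETWORK STATES

We now assume $\sigma\ne0$ and fix a choice of $G$. We use polar coordinates, with $\rho=|r|/m$. Let $\chi$ be a fixed smooth function that equals one on $[0,\frac12]$, vanishes on $[1,\infty)$, and satisfies $\int_0^1\chi=0$. Put

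$$
G=|r|\,\chi(\rho)\,\mathbf e_\theta,\qquad
\nabla^sG=\alpha(\rho)\,(\mathbf e_r\otimes\mathbf e_\theta+\mathbf e_\theta\otimes\mathbf e_r),\qquad
\alpha=\tfrac12\rho\chi'.\tag{10}
$$

The strain is supported in the annulus $m/2\le|r|\le m$, and $\int_0^1\alpha=0$ by partial integration. The Lipschitz constant of $G$ does not depend on $m$.

As a first consequence, connections are needed at every scale. Take $m=36$ and $u^x=0$. If no $S$ contains two sites at a distance between $\ell/4$ and $2\ell$, then $E_x$ misses the annulus, and Eq. (9) gives $\Delta_\ell(\psi)\ge c$ for all $b\ge C$. Neither shorter nor longer connections can make up for the missing ones.

### A. Straight strings cannot describe a Hall state

Straight strings do connect sites at all distances. Their connection set is, however, a star of thin beams, and a thin beam can be bent with almost no strain. It therefore cannot transmit the required torque.

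**Theorem 2.** *For all $k$ and $w$ there are $\ell$ and $\delta>0$, with $\ell$ and $1/\delta$ polynomially bounded in $k$ and $w$, such that*

$$
\Delta_\ell(\psi)\ge\delta
$$

*for every $L$ and every wave function (1) with a $(k,w)$-straight geometry. In case (i) one can take $\ell\le Ck^4w$ and $\delta=ck^{-36}$.*

*Proof.* Take $b\ge w$, and suppose that the strips meeting any one box $x+\mathcal B$ have at most $K$ directions. A plaquette contributes to $E_x$ only points with $|r|_\infty\le7$, which do not reach the annulus. A strip with unit normal $\mathbf n$ contributes only points with $|\mathbf n\cdot r|\le2+6\sqrt2<11$. Within the annulus, the polar angles of the points of $E_x$ therefore lie in a finite union of arcs $\Theta_x$ with

$$
|\Theta_x|\le44\pi K/m .
$$

Assume $m\ge44K$, so that $|\Theta_x|\le\pi$. Let $\zeta$ be the periodic Lipschitz function with $\zeta(0)=0$ whose derivative is $1$ on $\Theta_x$ and $-|\Theta_x|/(2\pi-|\Theta_x|)$ elsewhere. Then $|\zeta'|\le1$ and $|\zeta|\le|\Theta_x|$.

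Define $\alpha_1(\rho)=\int_0^\rho\alpha$ and $\alpha_2=\rho\alpha+\alpha_1$. Both are supported in $[\frac12,1]$, because $\int_0^1\alpha=0$. We choose

$$
u^x=m\,\alpha_1(\rho)\,\mathbf e_\theta+m\,\alpha_2(\rho)\,\zeta(\theta)\,\mathbf e_r .
$$

With the component as first tensor factor and the direction of differentiation as second, its gradient is

$$
\nabla u^x=\alpha\,\mathbf e_\theta\otimes\mathbf e_r+\frac{\alpha_2\zeta'-\alpha_1}{\rho}\,\mathbf e_r\otimes\mathbf e_\theta+\zeta\Big(\alpha_2'\,\mathbf e_r\otimes\mathbf e_r+\frac{\alpha_2}{\rho}\,\mathbf e_\theta\otimes\mathbf e_\theta\Big).
$$

Thus $u^x$ is a test field that vanishes on the core, with $\lambda$ an absolute constant. Where $\zeta'=1$, the first two terms equal $\nabla^sG$. On $E_x$ the difference $\nabla^sG-\nabla u^x$ is therefore at most $C|\Theta_x|$, and it is supported on an area of at most $m^2|\Theta_x|$. Equation (9) becomes

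$$
|\sigma|\le C\,K^{3/2}m^{-1/2}+Cm^3\big(\Delta^{1/4}+b^{-n}\big).\tag{11}
$$

Choose $m=C_1K^3$, with an integer $C_1\geq44$ large enough that the first term is at most $|\sigma|/3$. In case (i) we take $K=k$, and in case (ii) we take $K=25kb^2$. In both cases $m^3\le Ck^9b^{18}$. Now take $n=27$ and $b=\max(w,C_2k)$. For every sufficiently large integer $C_2$, the term $Cm^3b^{-n}$ is at most $|\sigma|/3$. It follows that $\Delta\ge cm^{-12}$ at $\ell=mb$, which gives the stated bounds. ∎

In case (i) the error $\delta$ does not depend on $w$. Wider strings or larger plaquettes only postpone the failure to a length proportional to their width.

### B. The variational energy saturates

Let $e(\psi)$ be the energy per site on $\Lambda$ and let $e_0=\omega(h_0)$. The best energy density available to a straight geometry is

$$
e_{k,w}=\liminf_{L\to\infty}\ \inf_\psi\ e(\psi),
$$

where the infimum runs over all $(k,w)$-straight wave functions (1).

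**Theorem 3.**

*(a) If $\omega$ is the only translation-invariant state with energy density at most $e_0$, then $e_{k,w}>e_0$ for all $k$ and $w$.*

*(b) If $H$ is a free-fermion Chern insulator and the infimum is restricted to case (i), then $e_{k,w}\ge e_0+c_k/w^2$, with $c_k>0$ independent of $w$.*

*Proof.* Take a sequence $\psi_L$, with $L\to\infty$, such that $e(\psi_L)\to e_{k,w}$. Extend each $\psi_L$ by a fixed configuration outside $\Lambda$, and translate a uniformly random site of $\Lambda$ to the origin. This defines a probability measure on the compact space of states of the infinite system. Along a subsequence these measures converge weakly to a measure $\mathfrak m$. Its mean $\nu$ is translation invariant and satisfies $\nu(h_0)=e_{k,w}$. The norm distance on a fixed window is a continuous function of the state, so Theorem 2 gives

$$
\int\|\nu'-\omega\|_{W_0}\,d\mathfrak m(\nu')=\lim\Delta_\ell(\psi_L)\ge\delta.\tag{12}
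$$

Under the hypothesis of (a), $e_{k,w}\le e_0$ would imply $\nu=\omega$. Since $\omega$ is pure, $\mathfrak m$ would then be concentrated on $\omega$, contradicting Eq. (12). Part (b) is deduced from Eq. (12) in Appendix C. ∎

Part (a) shows that a saturation of the kind seen in Ref. [5] must occur for every Hamiltonian satisfying its hypotheses. In the setting of (b), a product of ground states of independent plaquettes gives $e_{k,w}\le e_0+C/w$. The convergence with the width is therefore algebraic.

### C. Measurements entangle distant regions

The sum rule also constrains the exact wave function. Let $X$ and $X'$ be disjoint regions, and measure all other sites in the configuration basis. The measurement-induced entanglement $\mathrm{MIE}(X,X')$ is the entanglement entropy left between $X$ and $X'$, averaged over the outcomes [14,23].

**Theorem 4.** *For every $a>0$ there is $c_a>0$ with the following property. Let $m\ge20$ and $b\ge m^a/c_a$, and let $\psi$ be any wave function with $\Delta_{mb}(\psi)\le c_am^{-12}$. Then there are two disjoint squares $X,X'$ of side $4b$, with centers at a distance between $mb/3$ and $2mb$, such that*

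$$
\mathrm{MIE}(X,X')\ge c_a\,m^{-16}.
$$

*Proof.* Use Eq. (8) with $\mathcal S=\{\Lambda\}$, $u^x=0$, $n\ge3/a$, and $T$ a large constant times $m^3$. For small $c_a$ the error is at most $|\sigma|/2$. Since $\int|\nabla^sG|\le Cm^2$, there are $x,i,j$ and $R$ with

$$
|J_{ij}(x,x+bR)|\ge cm^{-2},
$$

where $R$ is within distance $3/\sqrt2$ of the annulus. The squares $X=x+\mathcal B$ and $X'=X+bR$ are disjoint and at the required distance. Write $A=A_i(x)$ and $A'=A_j(x+bR)$.

For each measurement outcome, keep only the largest term of the Schmidt decomposition between $X$ and $X'$. For fermions we first order the modes of each square consecutively, which leaves $\beta$ unchanged. This produces a vector $\psi'$ with $\|\psi'\|\le1$. The entropy of a distribution is at least one minus its largest probability, so

$$
d^2:=\|\psi-\psi'\|^2\le\mathrm{MIE}(X,X').
$$

Because $\psi'$ is a product for each outcome, $(A\psi')(A'\psi')=\psi'\,(AA'\psi')$ pointwise. Hence $\beta(A\psi',A'\psi')=\beta(\psi',AA'\psi')$. Replacing $\psi'$ by $\psi$ changes each side by at most $2T^2d$, and $\beta(\psi,AA'\psi)=\langle\psi,AA'\psi\rangle$ is real. Therefore $|J(A,A')|\le4T^2d$, which gives $d\ge cm^{-8}$. ∎

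At fixed $m$, the lower bound stays constant as the two squares and their separation grow together. For squares whose side is an arbitrarily small power of their separation, it decays only algebraically. Under the uniqueness assumption of Theorem 3(a), the argument given there shows that ground states on large squares satisfy the hypothesis on $\Delta$.

### D. Three space-filling strings describe the Laughlin state

Straightness cannot be removed from Theorem 2, since a single string through all sites is universal at exponential bond dimension. For the Laughlin state much less is needed. In terms of occupation numbers $n_j\in\{0,1\}$ and complex positions $z_j$, the lattice Kalmeyer–Laughlin state [5,24] on an even number $N=L^2$ of sites is

$$
\psi_{\mathrm L}(\mathbf n)=\delta_{\sum_jn_j,\,N/2}\ \prod_j\eta_j^{\,n_j}\prod_{i<j}(z_i-z_j)^{2n_in_j},\tag{13}
$$

where the $\eta_j$ are one-site factors.

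**Theorem 5.** *For $0<\epsilon<1/2$ there is an SBS with three strings and bond dimension $\exp O(\log^3(N/\epsilon))$ whose amplitudes equal $\psi_{\mathrm L}(\mathbf n)\,e^{\vartheta(\mathbf n)}$, with $|\vartheta(\mathbf n)|\le\epsilon$ for every configuration.*

The construction, given in Appendix D, combines the multipole expansion of Greengard and Rokhlin [25] with shifted quadtrees [26]. It uses fewer strings per site than the local SBS of Ref. [5], but each string fills the plane at every scale.

## V. CONCLUSION

We have shown that the Hall conductance of a gapped ground state is encoded, at every large scale, in the phase of its wave function. A product Ansatz must contain enough connections at that scale to carry it, and Eq. (9) turns this requirement into a test that can be applied to any proposed geometry. Straight strings and plaquettes fail the test whatever their bond dimension and whatever real wave function multiplies them. Some nonlocality of the kind advocated in Ref. [5] is therefore necessary throughout every Hall phase.

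The results have definite limits. They use a basis in which the charge is diagonal, and they say nothing about chiral phases with $\sigma=0$. They assume a bulk gap, which we have not proved for the spin model of Ref. [5]. They concern a single product (1), and cannot extend to sums while $\psi_0$ is arbitrary, because any wave function is a linear combination of its real and imaginary parts. We have not optimized the exponents of $k$ and $m$.

It remains open whether the bound $w^{-2}$ holds for all interacting Hall states, whether the modulus $|\psi|$ must also be nonlocal, and whether the chiral central charge obeys a similar sum rule.

## APPENDIX A: POLARIZATION OPERATORS

We prove Lemma 1. Choose a smooth function $\hat\varphi$ with $\hat\varphi(E)=0$ for $E\le0$ and $\hat\varphi(E)=-\mathrm i/E$ for $E\ge\gamma$. This function and all its derivatives are square integrable. Hence $\hat\varphi(E)=\int\varphi(t)e^{\mathrm iEt}dt$ with $\int(1+|t|)^n|\varphi(t)|\,dt<\infty$ for all $n$. Define

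$$
a_i^\dagger(x)=\int\varphi(t)\,e^{\mathrm iHt}I_i(x)e^{-\mathrm iHt}\,dt,\qquad p_i(x)=a_i(x)+a_i^\dagger(x).
$$

The spectral theorem gives $a_i^\dagger(x)\Omega=-\mathrm iH^{-1}I_i(x)\Omega$ and $a_i(x)\Omega=0$.

*Part (a).* By the Lieb–Robinson bound for spins and fermions [19,27], restricting $H$ to the terms within distance $r$ of $x$ changes $e^{\mathrm iHt}I_i(x)e^{-\mathrm iHt}$ by at most $Ce^{C|t|-cr}$. Together with the decay of $\varphi$, this gives charge-conserving local approximations of $a_i(x)$, and hence of $p_i(x)$, with error $Cr^{-n}$. In particular $\|[a_i(0),a_j^\dagger(x)]\|$ decays faster than any power. So does $\Gamma_{ij}(x)=\omega([a_i(0),a_j^\dagger(x)])$.

*Part (b).* The continuity equation gives $\mathrm iHq(f)\Omega=\sum_{x,i}(\nabla f)_i(x)I_i(x)\Omega$. Since $q(f)\Omega$ is orthogonal to $\Omega$, we may apply $H^{-1}$, which yields the first claim. The second follows from the Cauchy–Schwarz inequality applied to

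$$
\|P(v)\Omega\|^2=\sum_{x,y,i,j} v_i(x)\Gamma_{ij}(y-x)v_j(y).
$$

*Part (c).* Let $a=\sum v_i(x)a_i(x)$ and $s=\|[a,a^\dagger]\|$. Summability of the commutators gives $s\le C\|v\|_2^2$. For any vector $\xi$,

$$
\|a^\dagger\xi\|^2\le\|a\xi\|^2+s\|\xi\|^2 .
$$

Since $a\Omega=0$, we obtain $\|a^\dagger\Omega\|^2\le s$, $\|aa^\dagger\Omega\|\le s$ and $\|a^\dagger a^\dagger\Omega\|^2\le2s^2$. Hence $\|P(v)^2\Omega\|\le3s$.

By part (b), $q(f)^2\Omega=P(\nabla f)^2\Omega+[q(f),P(\nabla f)]\Omega$. Write $p_i(x)$ as a telescoping sum of its local approximations. Each term conserves charge, so in its commutator with $q(f)$ we may replace $f$ by $f-f(x)$ on its support. This gives $\|[q(f),p_i(x)]\|\le C\|\nabla f\|_\infty$. The claim follows, since $\|\nabla f\|_2^2\le\|\nabla f\|_\infty\|\nabla f\|_1$. ∎

## APPENDIX B: PROPERTIES OF THE STRESS FIELD

We prove Lemma 3. If $W_x\not\subset\Lambda$, then $\varepsilon_x\ge T^2$, and (a) and (b) follow from $|J_{ij}|\le T^2$. For these two parts we may therefore assume $W_x\subset\Lambda$ and translate $x$ to the origin. Only indices $|R|_\infty\le m+1$ occur, so all operators below are supported in the window. Any such operator satisfies

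$$
\|O\psi\|\le\|O\Omega\|+\|O\|\,\delta_x^{1/2}.\tag{B1}
$$

Let $\hat\varepsilon=T^{-1}+b^{-n}+T\delta_x^{1/2}$, so that $\hat\varepsilon+\hat\varepsilon^2\le C\varepsilon_x$.

*Part (a).* Let $g_i(R)$ be the mean of $u_i(R+z-t\mathbf e_i)$, with $z$ and $t$ as in the definition of $\mu_{ij}$. By the fundamental theorem of calculus,

$$
D_{ij}(R):=g_i(R+\mathbf e_j)-g_i(R)=\int\partial_ju_i(r)\,\mu_{ij}(r-R)\,dr.
$$

Define

$$
Z_i=\sum_{R,j}D_{ij}(R)A_j(bR),\qquad Y_i=\sum_Rg_i(R)Y(bR),\qquad f^{(i)}=\sum_Rg_i(R)f_R .
$$

Then $\int\tau^x:\nabla u=\sum_iJ(A_i,Z_i)$. Equation (5) gives $\nabla f^{(i)}=\sum_{R,j}D_{ij}(R)v_R^j$.

The coefficients $g$ and $D$ have absolute sum at most $C\lambda m^3$. By Eq. (6) and Lemma 1(b), both $Z_i\Omega$ and $Y_i\Omega$ are within $C\lambda m^3(T^{-1}+b^{-n})$ of the same vector

$$
P(\nabla f^{(i)})\Omega=q(f^{(i)})\Omega .
$$

Both operators have norm at most $C\lambda m^3T$. Equation (B1) now gives

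$$
\|(Z_i-Y_i)\psi\|\le C\lambda m^3\hat\varepsilon,\qquad\|A_i\psi\|\le\sqrt\kappa+C\hat\varepsilon .
$$

Each step in the following chain therefore has an error of at most $C\lambda m^3\varepsilon_x$:

$$
J(A_i,Z_i)\approx J(A_i,Y_i)=\mathrm{Im}\langle Y_i\psi,A_i\psi\rangle
\approx\mathrm{Im}\langle Y_i\Omega,A_i\Omega\rangle
\approx\mathrm{Im}\langle P(\nabla f^{(i)})\Omega,P(v^i)\Omega\rangle .
$$

The first two steps use Lemma 2(a) and (b). The third uses the definition of $\delta_x$, and the last uses Eq. (6).

Since $u$ is linear on the core, $D_{ij}(R)=M_{ij}$ for $|R|_\infty\le4$. Hence $(\nabla f^{(i)})_j(y)=M_{ij}/b$ for $|y|_\infty\le3b$, while $|\nabla f^{(i)}|\le C\lambda/b$ everywhere. The field $v^i$ is supported in $|y|_\infty<b$ and sums to $b\,\mathbf e_i$. The decay of $\Gamma$ then gives

$$
\langle P(\nabla f^{(i)})\Omega,P(v^i)\Omega\rangle=\sum_jM_{ij}\sum_y\Gamma_{ji}(y)+O(\lambda b^{-n}).
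$$

The matrix $\sum_y\Gamma(y)$ is Hermitian. Summing over $i$ and taking the imaginary part of the main term gives $\frac\sigma2(M_{21}-M_{12})$.

*Part (b).* Let $a_{R,j}$ be real coefficients supported in $|R|_\infty\le m+1$, with $\sum a_{R,j}^2=1$. Their absolute sum is at most $Cm$. Lemma 1(b), the inequality after Eq. (5), and Eqs. (6) and (B1) give

$$
\Big\|\sum_{R,j} a_{R,j}A_j(bR)\psi\Big\|\le\sqrt\kappa+Cm\hat\varepsilon .
$$

By Lemma 2(a) and duality, for each $i$,

$$
\Big(\sum_{|R|_\infty\le m+1}\sum_jJ_{ij}(0,bR)^2\Big)^{1/2}\le(\sqrt\kappa+C\hat\varepsilon)(\sqrt\kappa+Cm\hat\varepsilon)\le\kappa+Cm\varepsilon_x .
$$

Jensen's inequality in Eq. (7), followed by the sum over the two values of $i$, proves (b).

*Part (c).* The function $J_{ij}(x,y)$ vanishes unless $x,y\in\Lambda$, and it equals $J_{ji}(y,x)$. Shifting the summation variable gives exactly

$$
\mathbb E_xJ_{ij}(x,x+bR)=\mathbb E_xJ_{ji}(x,x-bR).
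$$

The claim follows from $\mu_{ij}(r)=\mu_{ji}(-r)$.

*Part (d).* If $\tau^x(r)\ne0$, then $J_{ij}(x,x+bR)\ne0$ for some $i,j$ and some $R$ with $|R-r|_\infty\le3/2$. For $|r|>9$ this forces $|R|_\infty\ge5$, so the two boxes are disjoint. By Lemma 2(c) some $S$ meets both, and hence $r\in E_x$. ∎

## APPENDIX C: THE ENERGY BOUND FOR CHERN INSULATORS

We prove Theorem 3(b). Let $\mathsf h$ be the one-particle Hamiltonian, with $|\mathsf h|\ge\gamma_1>0$. Let $\Pi$ project onto its negative part, and write $\Pi^\perp=1-\Pi$. The kernel of $\Pi$ decays exponentially.

For a positive finite-rank one-particle operator $X$ that commutes with $\Pi$, let $\mathcal N(X)$ be the operator counting particles above the gap and holes below it with weight $X$. It is linear and monotone in $X$. Put $X_y=\Pi1_y\Pi+\Pi^\perp1_y\Pi^\perp$, where $1_y$ projects onto site $y$. If $\varrho$ is the one-particle density matrix of the translation-invariant state $\nu$, then

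$$
\nu(h_0)-e_0=\mathrm{tr}\big[1_0\,|\mathsf h|\,\big(\Pi^\perp\varrho\,\Pi^\perp+\Pi(1-\varrho)\Pi\big)\big]\ge\gamma_1\,\nu(\mathcal N(X_0)).\tag{C1}
$$

Let $X=\sum_{|y|_\infty\le4\ell}X_y$, so that $0\le X\le1$. Let $V$ be its spectral projector for the interval $[\frac12,1]$. Then $V$ commutes with $\Pi$ and $V\le2X$. For a normalized orbital $\phi$ supported in $W_0$,

$$
\|(1-V)\phi\|\le2\|(1-X)\phi\|\le Ce^{-c\ell}.
$$

For large $\ell$, there is therefore a one-particle unitary, within $C\ell^2e^{-c\ell}$ of the identity in trace norm, that rotates all orbitals of $W_0$ into the range of $V$. Conjugating by its second quantization shows that every $O$ on $W_0$ with $\|O\|\le1$ is within $C\ell^2e^{-c\ell}$ of an operator $O'$ on the modes of $V$, with $\|O'\|\le1$.

Let $\mathsf P$ project onto $\mathcal N(V)=0$. Then $\mathsf PO'\mathsf P=\omega(O')\mathsf P$ and $1-\mathsf P\le2\mathcal N(X)$. For any state $\nu'$, the Cauchy–Schwarz inequality gives

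$$
|\nu'(O')-\omega(O')|\le4\,\nu'(1-\mathsf P)^{1/2}\le4\sqrt2\,\nu'(\mathcal N(X))^{1/2}.
$$

We insert this into Eq. (12) and use concavity and Eq. (C1). The result is

$$
\delta\le C\ell\,(e_{k,w}-e_0)^{1/2}+C\ell^2e^{-c\ell}.
$$

In the proof of Theorem 2 we have $\delta=ck^{-36}$ and $\ell\ge C_2k$, where $C_2$ can be increased without changing $\delta$. For large $C_2$ the last term is at most $\delta/2$. Since $\ell\le Ck^4w$, we conclude that $e_{k,w}-e_0\ge ck^{-80}w^{-2}$. ∎

## APPENDIX D: THE THREE-STRING CONSTRUCTION

We prove Theorem 5. Place the sites at $\{0,\dots,L-1\}^2$. A *cell* of level $t$ consists of the sites with a given index $\lfloor x/2^t\rfloor$. The distance between two cells of the same level is the $|\cdot|_\infty$ distance of their indices.

Call two cells *partners* if their distance is at least three and that of their parents is at most two. Partners are at distance at most five. Every pair of sites at distance at least three belongs to exactly one pair of partners. We treat the remaining pairs of sites as additional partners of level zero. The last product in Eq. (13) then splits into one factor for each pair of partners.

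*Each factor depends on few bits.* At level zero it depends on two occupation numbers. At level $t\ge1$, let $Z$ be the difference of the centers of the two cells, so that $|Z|\ge3\cdot2^t$. Write the position of a site relative to the center of its cell as $2^tu_i$, with $|u_i|<1$. Expanding the logarithm gives

$$
(z_i-z_j)^2=Z^2\exp\sum_{a,a'\geq0}c_{aa'}u_i^au_j^{a'},\qquad\sum_{a+a'=d}|c_{aa'}|\le2\,(2/3)^d .
$$

Keep the terms with $a+a'\le p$. Round the real and imaginary parts of each power $u_i^a$ toward zero, to multiples of $2^{-p}$, and call the result $[u_i^a]$. Summed over all pairs of sites, the error in the exponent is $O(N^2(2/3)^p)$. This is at most $\epsilon$ for a suitable $p=\Theta(\log(N/\epsilon))$.

The approximate factor of two partners depends only on the moments $\sum_in_i[u_i^a]$ of the two cells, for $0\le a\le p$. These moments, and all their partial sums, can be stored exactly in $O(p^2)$ bits.

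*Three strings cover all factors.* Let $t_*=\lceil\log_2L\rceil+5$. For $g=0,1,2$, consider the nested grids of half-open squares of side $2^{t'}$, with $0\le t'\le t_*$, that have a corner at $(g\,2^{t_*}/3)(1,1)$. Powers of two are not divisible by three. At each level, the lines of the three grids are therefore distinct and evenly spaced at distance $2^{t'}/3$.

Two partners of level $t$ fit in a square of side $6\cdot2^t<2^{t+5}/3$. At level $t+5$, this square meets at most one horizontal line and one vertical line. For at least one $g$, it thus lies inside a single square of that grid, and we assign the factor to that square. Each square receives $O(1)$ factors.

String $g$ visits all sites in a depth-first order, so that each square of grid $g$ forms a consecutive stretch. Its bond index stores the partial moments for the factors assigned to the squares containing the current site. At the last site of a square, the matrix multiplies by the corresponding factors and erases their moments. One string also applies the factors $\eta_j^{n_j}$ and counts the particles to impose the constraint.

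At any site, $O(\log L)$ squares are in use. The bond index therefore holds $O(p^2\log L)=O(\log^3(N/\epsilon))$ bits. ∎
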